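# The possible irreversibility profiles of stationary Markov time-series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping irreversibility $\Phi_\tau$ compares pairs of states separated by an observational time $\tau$ with the same pairs in reverse order. We determine how it can depend on $\tau$ in fully observed stationary Markov dynamics. A curve $f$ and a finite rate $s$ are a joint limit of $\Phi$ and of the entropy production rate of finite-state jump processes if and only if $f$ is continuous, subadditive and $0\le f(\tau)\le s\tau$. Arbitrarily narrow peaks are therefore possible. The detectability of time's arrow from independent pairs, measured by the Hellinger distance $h_\tau$, is more rigid. Every stationary Markov process obeys $h_\tau\le h_{\tau-a}+h_{\tau-b}+h_{\tau-a-b}$, so $h_\tau$ is at most three times its mean over any window ending at $\tau$. On a grid of $m$ equally spaced times this is the only constraint, up to limits and a factor polynomial in $m$. For weakly driven finite-state processes we describe the closure of the possible profiles on the grid exactly, by a semidefinite program.

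## I. Introduction

A stationary process is irreversible when its records can be told apart from the same records played backwards. The relative entropy between the two ensembles is a lower bound on the dissipation [1,2]. Experiments sample the dynamics at a finite interval $\tau$, and the irreversibility they find depends on that interval.

Auconi, Giansanti and Klipp [3] called this quantity the *mapping irreversibility* $\Phi_\tau$ and bounded it below by the backward transfer entropy in signal-response models. They found a maximum of $\Phi_\tau$ in a receptor-ligand model, and concluded that detection requires a fine-tuning of $\tau$. They left aside the inference of the entropy production rate $\sigma$ from finite-$\tau$ data.

Curves of irreversibility against the time scale have since been used to study living matter [4], to define dissipative time scales [5] and to classify electrocardiograms [6]. Favourable and unfavourable sampling intervals are also known for Granger causality [7]. Other work reconstructs the generator from a full stroboscopic propagator [8], bounds $\sigma$ by multi-time correlations [9], or quantifies the loss of detectability caused by a minimal sampling gap [10].

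Here we ask which curves are possible at all. The answer decides what a measured curve says about dissipation, and how narrow the range of useful observational times can be. The general constraints we know of in earlier work are consequences of data processing: $\Phi$ is subadditive, and $\Phi_\tau\le\sigma\tau$.

Our first result is that, up to limits, finite-state Markov processes obey no other constraint on $(\Phi,\sigma)$. Our second is that detectability does obey a further law. The Hellinger distance between forward and reversed pairs of a stationary Markov process satisfies

$$
h_\tau\le h_{\tau-a}+h_{\tau-b}+h_{\tau-a-b},\qquad a,b\ge0,\quad a+b\le\tau. \tag{1}
$$

Unlike subadditivity, Eq. (1) compares $\tau$ with observational times that can all be arbitrarily close to it. Our third result is an exact description of the limiting profiles near equilibrium on a finite grid of times. It also provides a converse to Eq. (1).

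Section II.A fixes the setting. Sections II.B–D state the three theorems, and Section II.E applies them to the inference of $\sigma$ and the choice of $\tau$. The longer proofs are in the Appendices.

## II. RESULTS

### A. Irreversibility as a function of the observational time

#### 1. Setting and definitions

Let $z_t$ be a stationary Markov process on a Polish space, continuous in probability. Write $\pi$ for its stationary law, $P_t$ for its transition kernels and $P_t^*$ for those of the reversed process. Let $p_\tau$ be the law of $(z_0,z_\tau)$ and $\tilde p_\tau$ that of $(z_\tau,z_0)$. As in [3],

$$
\varphi_\tau=\ln\frac{p_\tau}{\tilde p_\tau},\qquad \Phi_\tau=\langle\varphi_\tau\rangle .
$$

We call $\tau\mapsto\Phi_\tau$ the *profile* of the process. The Hellinger distance is given by

$$
h_\tau^2=\frac12\int\big(\sqrt{p_\tau}-\sqrt{\tilde p_\tau}\big)^2=1-\langle e^{-\varphi_\tau/2}\rangle .
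$$

Suppose that $N$ independent pairs are shown either all forwards or all backwards, with equal prior probability. The least probability of guessing the direction wrongly satisfies [11]

$$
\tfrac14(1-h_\tau^2)^{2N}\le P_{\rm err}\le\tfrac12(1-h_\tau^2)^N. \tag{2}
$$

Detection thus takes of order $h_\tau^{-2}$ pairs.

A *chain* will mean an irreducible continuous-time Markov process with finitely many states, in its stationary state. For jump rates $R$, its entropy production rate is

$$
\sigma=\sum_{z\ne z'}\pi(z)R(z,z')\ln\frac{R(z,z')}{R(z',z)} .
$$

A *signal-response model* is a process $z=(x,y)$ in which the dynamics of the signal $x$ does not depend on the response $y$.

#### 2. Elementary constraints

Starting from $\pi$, apply either $P_t$ and then $P_u$, or $P_t^*$ and then $P_u^*$. The relative entropy between the two resulting three-time laws is $\Phi_t+\Phi_u$, and discarding the middle state cannot increase it. Likewise, the relative entropy between forward and reversed paths of a chain on $[0,t]$ is $\sigma t$. Hence the standard bounds

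$$
\Phi_{t+u}\le\Phi_t+\Phi_u,\qquad 0\le\Phi_t\le\sigma t. \tag{3}
$$

The profile of a chain with $\sigma<\infty$ is continuous. For $t>0$ this follows from the positivity of $p_t$, and at $t=0$ from Eq. (3).

### B. The profiles of the mapping irreversibility

**Theorem 1.** *Let $f:[0,\infty)\to[0,\infty)$ and $0\le s<\infty$. The following are equivalent.*

*(i) There is a sequence of chains with $\sigma\to s$ and $\Phi\to f$ uniformly on bounded intervals.*

*(ii) $f$ is continuous and subadditive, and $f(\tau)\le s\tau$ for all $\tau$.*

*If the requirement $\sigma\to s$ is dropped, every such $f$ is also a limit of profiles of signal-response chains in which the signal is a symmetric two-state switch and the response satisfies detailed balance at each fixed value of the signal.*

Section II.A.2 shows that (i) implies (ii). The rest is proved in Appendices A and B.

The construction is a driven ring with rarely used return lanes. A lane of duration $\tau$ undoes the drift of the ring over a time $\tau$, and is entered at a rate proportional to $e^{-nf(\tau)}$. Subadditivity says precisely that no combination of lanes is exponentially more likely than the single matching lane.

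As an example, take $0<\epsilon\le0.1$ and

$$
f(\tau)=\min\{\tau/\epsilon,\,1,\,(7-10\tau)^+\}+\big(1-|\tau-1|/\epsilon\big)^+ . \tag{4}
$$

The first term is subadditive because its ratio to $\tau$ is nonincreasing. If $t\le u$ and $t+u$ lies in the support of the second term, then $t\le0.55$. So either $f(t)=1$, or $f(t)=t/\epsilon$ and the Lipschitz bound on $f$ applies. Thus $f$ satisfies (ii) with $s=1/\epsilon$. On $[0.7,\infty)$ it vanishes except for a peak of height 1 and width $2\epsilon$. Maximizing $\Phi_\tau$ over this range can therefore require arbitrarily fine tuning.

### C. The inequality for the detection of irreversibility

In a signal-response model, the backward transfer entropy $T_{y\to x}(-\tau)$ is the relative entropy of $p(x_0,x_\tau,y_\tau)$ with respect to $p(x_0|x_\tau)\,p(x_\tau,y_\tau)$. Let $h^{y\to x}_\tau$ be the Hellinger distance between these two laws.

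**Theorem 2.** *Every stationary Markov process satisfies Eq. (1). In every stationary Markov signal-response model, $h^{y\to x}$ satisfies it too. Both statements also hold for the total variation distance.*

*Proof.* For $0\le u\le\tau$, start from $\pi$, run the forward dynamics for a time $u$, and then run the reversed dynamics for a time $\tau-u$. Let $\mu_u$ be the law of the two end points. Then $\mu_\tau=p_\tau$ and $\mu_0=\tilde p_\tau$.

For $u\le v$, consider the channel that applies $P_u^*$ to the first member of a pair and, independently, $P^*_{\tau-v}$ to the second. Since $\pi(dz)P_u(z,dz')=\pi(dz')P_u^*(z',dz)$, it maps $p_{v-u}$ to $\mu_v$ and $\tilde p_{v-u}$ to $\mu_u$. A channel does not increase the distance, so

$$
\operatorname{dist}(\mu_u,\mu_v)\le h_{|v-u|}. \tag{5}
$$

The triangle inequality along the sequence $0,\ \tau-b,\ a,\ \tau$ gives Eq. (1).

For $h^{y\to x}$, start from $\pi$, run the reversed joint dynamics for a time $u$, discard $y$, and run the reversed signal dynamics for a time $\tau-u$. The last step makes sense because $x$ is itself Markov. The end-point laws $\mu_\tau$ and $\mu_0$ are the two laws defining $h_\tau^{y\to x}$. Now Eq. (5) holds with $h^{y\to x}$, by the channel that applies $P_u$ to the joint state and the reversed signal dynamics of duration $\tau-v$ to the signal.

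Total variation is also a metric contracted by channels, so the same proof applies to it. ∎

Interpolations of this kind are known as hybrid arguments [12]. The added ingredient is the step backwards from $\tau-b$ to $a$.

### D. The profiles near equilibrium

Consider chains on a fixed state space whose rates depend smoothly on a driving parameter $\theta$, with detailed balance at $\theta=0$. Their *weak-driving profile* is

$$
F_\tau=\lim_{\theta\to0}\theta^{-2}\Phi_\tau=4\lim_{\theta\to0}\theta^{-2}h_\tau^2 . \tag{6}
$$

Both limits are computed in Appendix C. We look at $m$ equally spaced observational times, and choose the unit so that they are $1,\dots,m$.

Let $H$ be a real Hilbert space. Closed subspaces $V_t\subset H^t$, $1\le t\le m$, form a *hereditary family* if any $r$ consecutive entries of an element of $V_t$ form an element of $V_r$. This is an additive analogue of a subproduct system [13]. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and write $\xi^{(t)}=(\xi,\dots,\xi)$ for $\xi\in H$. Define $\mathcal C_m$ as the set of vectors

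$$
F_t=\|\Pi_t\,\xi^{(t)}\|^2,\qquad t=1,\dots,m, \tag{7}
$$

over all choices of $H$, $\xi$ and the family. Direct sums and rescalings of $\xi$ show that $\mathcal C_m$ is a convex cone.

**Theorem 3.** *The closure of the set of weak-driving profiles $(F_1,\dots,F_m)$ is $\mathcal C_m$. A vector $F$ lies in $\mathcal C_m$ if and only if there are Euclidean vectors $v^t_j$, $1\le j\le t\le m$, such that*

$$
F_t=\sum_{j=1}^t\|v^t_j\|^2,\qquad \sum_{j=1}^r\big\langle v^1_1-v^r_j,\;v^t_{a+j}\big\rangle=0 \tag{8}
$$

*for all $1\le r\le t\le m$ and $0\le a\le t-r$.*

The proof is in Appendices C and D. The conditions (8) are linear in a Gram matrix of size $m(m+1)/2$. Whether a vector is a limit of weak-driving profiles, with any number of states, is therefore a semidefinite feasibility problem.

By Eq. (6) and Theorem 2, $\sqrt F$ obeys Eq. (1). The subadditive vector $(1,1,0,0,1)$ violates it, so $\mathcal C_5$ is strictly smaller than the subadditive cone.

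### E. Applications

#### 1. Inference of the entropy production rate

**Corollary 1.** *Let $\Phi$ be the profile of a chain with $\sigma<\infty$, and let $0<\tau_0<\tau_1<\infty$. Then*

$$
\sigma\ge s_*:=\max\Big\{\frac{\Phi_{\tau_0}}{\tau_0},\ \max_{\tau_0\le\tau\le\tau_1}\frac{d\Phi_\tau}{d\tau}\Big\}. \tag{9}
$$

*For every finite $s\ge s_*$ there are chains whose profiles converge uniformly to $\Phi$ on $[\tau_0,\tau_1]$ and whose entropy production rates converge to $s$.*

*Proof.* Eq. (3) gives $\Phi_{\tau+u}-\Phi_\tau\le\sigma u$, and hence Eq. (9). For the converse put

$$
g(u)=\Phi_u+\max(s,\sigma)\min\{u,(\tau_0-u)^+\},\qquad f(t)=\min_{0\le u\le t}\,[g(u)+s(t-u)].
$$

Both terms of $g$ are continuous and subadditive. So $f$ is continuous and subadditive, and $f(t)\le st$.

For $u\le\tau_0$, the number $\Phi_{\tau_0}-s(\tau_0-u)$ is at most $su$ and at most $\Phi_u+\sigma(\tau_0-u)$. It is therefore at most $g(u)$. On $[\tau_0,\tau_1]$ we have $g=\Phi$, with slope at most $s$. For $t$ in this interval the minimum is thus attained at $u=t$, so $f(t)=\Phi_t$. Theorem 1 completes the proof. ∎

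Eq. (9) is thus the best lower bound on $\sigma$ that uses only the curve on $[\tau_0,\tau_1]$ and is stable under small errors. No stable upper bound exists. The bound (9) is never smaller than the usual estimate $\max\Phi_\tau/\tau$, and approximations of Eq. (4) show that it can be larger by any factor. Methods that use the whole propagator [8] are not subject to this limitation.

#### 2. Tolerance on the observational time

For $0<w\le\tau$, let an overline denote the mean over the window $[\tau-w,\tau]$. The functions $h$ and $\Phi$ are lower semicontinuous, hence measurable.

**Corollary 2.** *For every stationary Markov process and every such window,*

$$
h_\tau\le3\,\overline h,\qquad h_\tau^2\le9\,\overline{h^2}, \tag{10}
$$

*and $h\ge h_\tau/3$ on at least half of the window. Moreover, for every $K>0$,*

$$
\big\langle\varphi_\tau\,\mathbf 1_{\{|\varphi_\tau|\le K\}}\big\rangle\le9\Big(1+\frac K4\Big)\overline\Phi . \tag{11}
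$$

*Proof.* We use a continuous form of Skolem's triples [14]. Draw $a$ uniformly from $[0,w/3]$, draw $c$ independently and uniformly from $\{w/2,5w/6\}$, and set $b=c-a/2$. The densities of $a$, $b$ and $a+b$ add up to $3/w$ on $[0,w]$. Averaging Eq. (1) gives the first bound in Eq. (10), and Jensen's inequality gives the second.

Let $E=\{a\in[0,w]:h_{\tau-a}<h_\tau/3\}$. For $c\in E$, Eq. (1) shows that $E\cap[0,c]$ is disjoint from its reflection about $c/2$. Its measure is thus at most $c/2$. Letting $c\to\sup E$ gives $|E|\le w/2$.

Finally, on any set invariant under exchange of the two states,

$$
\int p\,\varphi=\frac12\int(\sqrt p-\sqrt{\tilde p})^2\,\varphi\coth\frac\varphi4,\qquad 4\le\varphi\coth\frac\varphi4\le4+|\varphi| .
$$

So $\Phi\ge4h^2$, and the left side of Eq. (11) is at most $(4+K)h_\tau^2$. Now apply Eq. (10). ∎

Suppose that the observational time of each independent pair is drawn uniformly from the window and recorded. Then Eq. (2) holds with $\overline{h^2}$ in place of $h_\tau^2$. Spreading the observations below the best time therefore costs only a universal factor in the number of pairs, whatever the width of the window.

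Eq. (11) reconciles this with the example (4). A peak of $\Phi$ far above the mean to its left must be carried by transitions with large $\varphi$, whose reverses are exponentially rare. The sensitivity of dissipation to such rare events was stressed in [15].

#### 3. Blind observational times

**Corollary 3.** *Fix $m$.*

*(a) Let $c:\{0,\dots,m\}\to[0,1]$ satisfy $c_0=0$ and Eq. (1) at integer arguments. There is a sequence of chains with*

$$
\tfrac12c_t^2\le\lim h_t^2\le m^3c_t^2,\qquad t=1,\dots,m .
$$

*(b) Let $Z\subset\{1,\dots,m\}$. There is a sequence of stationary Markov processes with $h_t\to0$ on $Z$ and $h_t\to1$ at all other times in $\{1,\dots,m\}$ if and only if the following rule holds: whenever $r,t,u\in Z\cup\{0\}$ with $r\le\min(t,u)$ and $t+u-r\le m$, also $t+u-r\in Z\cup\{0\}$.*

The proof is in Appendix E. For example, blindness at times 5 and 7 forces blindness at every integer time from 9 on. Yet a single pair can still reveal the direction of time with probability tending to one at times 6 and 8. The underlying combinatorics is that of the periods of a finite word, as in the theorem of Fine and Wilf [16].

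## III. DISCUSSION

The fine-tuning question of [3] has two answers for Markov dynamics. The mapping irreversibility can approach any shape allowed by data processing, even when an equilibrium response is driven by a random switch. The ability to detect irreversibility cannot be confined to an isolated observational time, since a fixed fraction of it persists on half of every window ending there. This protection is one-sided: by Corollary 3, detectability can fall from almost perfect to almost zero between neighbouring grid points.

Observation of the full Markov state is essential. Let a particle move at unit speed on a circle of length 1, from a uniform starting point. A detector reads A on $[0,\frac18)$, B on $[\frac14,\frac38)$ and blank elsewhere. At $\tau=\frac18$ the pairs AB and BA never occur, and stationarity makes the remaining pairs symmetric. So $h_{1/8}=0$, whereas $h_{1/4}>0$. A violation of Eq. (1) in stationary data therefore certifies that the observed process is not Markov.

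Our realization results concern limits of jump processes with a growing number of states. They do not say which profiles are attained exactly, or which additional constraints hold for Langevin models of fixed dimension. We do not claim that the constants 3 and $m^3$ are optimal.

## APPENDIX A: REALIZATION OF A SUBADDITIVE PROFILE

Let $f$ and $s$ satisfy (ii). If $s=0$, any reversible chain will do, so assume $s>0$. By rescaling time and taking a diagonal sequence, it suffices to approximate $f$ on $[0,1]$.

**The chain.** Let $n$ be large and $M=\lceil n^{3/2}\rceil$. The states are $(j,k)$ with $j\in\mathbb Z/n^4\mathbb Z$ and $0\le k\le2M$. There are four types of jumps.

1. $(j,0)\to(j\pm1,0)$ at rates $r_\pm$, where $r_+-r_-=M$ and $r_+/r_-=e^{sn/M}$.
2. $(j,0)\to(j,k)$ at rate $M^{-3}e^{-nf(k/M)}$, for $k\ge1$.
3. $(j,k)\to(j-1,k-1)$ at rate $M$, for $k\ge1$.
4. From any state to any other, at the additional rate $e^{-(s+1)n}$.

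The number of states is polynomial in $n$. Since $r_\pm=O(M^2/n)$, all escape rates are $O(n^2)$. The total rate of type 4 from a state is $\rho=e^{-(s+1)n+O(\ln n)}$.

**Entropy production.** Stationarity of the mean of $k$ gives

$$
M\,\pi(k>0)\le2M(2M^{-2}+\rho),
$$

so $\pi(k>0)=O(M^{-2})$. The total stationary flux of types 2–4 is then $O(1/M)$, and all logarithmic rate ratios are $O(n)$. The edges of type 1 contribute $sn(1+o(1))$ to $\sigma$. Hence $\sigma/n\to s$.

**Reduction to a return probability.** By stationarity,

$$
\Phi_t=\langle\ln P_t(z_0,z_t)\rangle-\langle\ln P_t(z_t,z_0)\rangle. \tag{A1}
$$

The first term is minus a conditional entropy, and is $O(\ln n)$.

Fix $\delta>0$. All the following estimates are uniform in $t\in[\delta,1]$. Put $u=n^{-3}$. A single jump of type 4 during the last time interval of length $u$, or no jump if the target is already occupied, gives

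$$
0\le-\ln P_t(z,z')\le(s+2)n \tag{A2}
$$

for all states and large $n$.

With probability tending to one, the process starts at $k=0$ and makes only jumps of type 1. The displacement produced by such jumps has mean $Mt$ and variance $O(M^2/n)$. By Chebyshev's inequality, with probability tending to one,

$$
z_0=(j,0),\qquad z_t=(j+d,0),\qquad |d-Mt|\le Mn^{-1/3}.
$$

We claim that for such $d$

$$
P_t\big((d,0),(0,0)\big)=e^{-nf(t)+o(n)}. \tag{A3}
$$

**Lower bound in Eq. (A3).** Require the process to be at $(d,d)$ at time $u$ and at $(1,1)$ at time $t-u$. For large $n$ the three stages have probabilities at least

$$
\tfrac12uM^{-3}e^{-nf(d/M)},\qquad \tfrac12e^{-\lambda}\frac{\lambda^{d-1}}{(d-1)!},\qquad\tfrac12uM,
$$

where $\lambda=M(t-2u)$. By Stirling's formula, minus the logarithm of the middle factor is at most $(d-1-\lambda)^2/\lambda+O(\ln n)=O(n^{5/6})$. Continuity of $f$ gives the lower bound.

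**Upper bound in Eq. (A3).** Fix $0<\eta<1$, and let $\omega$ be the modulus of continuity of $f$ on $[0,2]$. Paths with a jump of type 4 have probability at most $\rho$, which is negligible because $f(t)\le s$. Paths with more than $n^3$ jumps, or more than $M(t+\eta)$ jumps of type 3, have probability smaller than any exponential in $n$, by Poisson tail bounds.

A remaining path from $(d,0)$ to $(0,0)$ cannot wind around the ring. It completes lanes of lengths $k_1,k_2,\dots$, with total $L\le M(t+\eta)$. Its net displacement by jumps of type 1 is $L-d$.

Introduce two comparison processes in which every rate of type 2 is $M^{-3}$. In the second, also exchange $r_+$ and $r_-$. Escape rates change by at most $2M^{-2}$. Compare the path with the first process if $L\ge d$, and with the second if $L<d$. Its likelihood ratio is at most

$$
2\exp\Big\{-n\Big[\sum_if(k_i/M)+s\,\frac{(d-L)^+}M\Big]\Big\}.
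$$

By subadditivity and $f(v)\le sv$, the square bracket is at least $f(\max(L,d)/M)$. For large $n$ this is at least $f(t)-\omega(\eta)$. The remaining paths thus have total probability at most $4e^{-n(f(t)-\omega(\eta))}$. As $\eta$ is arbitrary, Eq. (A3) follows.

Eqs. (A1)–(A3) and translation invariance give $\Phi_t/n\to f(t)$ uniformly on $[\delta,1]$. On $[0,\delta]$ both functions are at most $(s+o(1))\delta$. The convergence is therefore uniform on $[0,1]$.

**Removing the factor $n$.** Add a state $*$ with rates $R(z,*)=\epsilon$ and $R(*,z)=\epsilon\pi(z)/(n-1)$. The new stationary law is $\pi/n$ on the old states. The new edges carry no net current, so the entropy production rate becomes exactly $\sigma/n$.

The probabilities of the pairs $(z,*)$ and $(*,z)$ are both proportional to $\pi(z)$, and have equal sums over $z$. They are thus equal, and contribute nothing to $\Phi$. On pairs of old states, the two-time law tends to $p_t/n$ as $\epsilon\to0$. The new profile therefore tends to $\Phi_t/n$, uniformly on $[\delta,1]$ by positivity and then on $[0,1]$ by Eq. (3). Choosing $\epsilon$ small for each $n$ proves (i). ∎

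## APPENDIX B: REALIZATION BY SIGNAL-RESPONSE MODELS

We use a flashing-ratchet mechanism [17]. Take a chain from Appendix A and label its states by consecutive integers $y$. All its rates are positive.

For $y<y'$ put $\lambda=e^{-\beta(y'-y)}$. If $\beta$ is large, the equations

$$
A+\lambda B=2R(y,y'),\qquad \lambda A+B=2R(y',y)
$$

have positive solutions for every pair. Define

$$
R_+(y,y')=A,\quad R_+(y',y)=\lambda A,\qquad R_-(y,y')=\lambda B,\quad R_-(y',y)=B .
$$

Then $R_\pm$ satisfies detailed balance with respect to $e^{\pm\beta y}$, and $(R_++R_-)/2=R$. Let the signal $x=\pm1$ flip at rate $\kappa$, and let the response jump with rates $R_x$.

Given the signal path, the response propagator solves $\dot U=U(\mathcal L+x_t\mathcal L')$, where $\mathcal L$ is the original generator and $\mathcal L'$ is a fixed matrix. Integration by parts in Duhamel's formula bounds $\|U_t-e^{t\mathcal L}\|$ on $[0,1]$ by a constant times $\sup_{t\le1}|\int_0^tx_v\,dv|$. This tends to zero in probability as $\kappa\to\infty$.

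The joint kernel therefore tends to $\frac12P_t(y,y')$, uniformly on $[\delta,1]$, and the stationary law tends to $\frac12\pi(y)$. So the profiles converge uniformly on $[\delta,1]$.

Signal flips have logarithmic rate ratio zero, so the joint entropy production rate is bounded uniformly in $\kappa$. Eq. (3) extends the convergence to $[0,1]$. This completes the proof of Theorem 1. ∎

## APPENDIX C: CONSTRAINTS ON WEAK-DRIVING PROFILES

**Equivalence of Eqs. (7) and (8).** Given a hereditary family, set $v^t=\Pi_t\xi^{(t)}$. Each block of $r$ consecutive entries of $v^t$ lies in $V_r$, and so is orthogonal to $\xi^{(r)}-v^r$. Each single entry lies in $V_1$, and so is orthogonal to $\xi-v_1^1$. These two facts give Eq. (8).

Conversely, given Eq. (8), put $\xi=v_1^1$ and let $V_r$ be spanned by all blocks of length $r$ of the vectors $v^t$, $t\ge r$. This family is hereditary, and Eq. (8) says that $v^r=\Pi_r\xi^{(r)}$.

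In particular, $H$ can be taken finite-dimensional. The Gram matrix in Eq. (8) has trace $\sum_tF_t$, so compactness shows that $\mathcal C_m$ is closed.

**Expansion at equilibrium.** Let $P$ be the unit-time kernel at $\theta=0$. It is strictly positive and equals its reverse. For the driven chain write $P_1-P_1^*=2\theta B+o(\theta)$, where the rows of $B$ sum to zero. For integer $t$,

$$
(p_t-\tilde p_t)(z,z')=2\theta\,\pi(z)\sum_{j=1}^t(P^{j-1}BP^{t-j})(z,z')+o(\theta).
$$

To leading order, $\Phi_t$ and $4h_t^2$ both equal $\frac12\sum(p_t-\tilde p_t)^2/p_t$. This proves Eq. (6), with

$$
F_t=2\,\Big\|\,E\Big[\sum_{j=1}^t\xi(z_{j-1},z_j)\,\Big|\,z_0,z_t\Big]\Big\|_2^2,\qquad \xi(z,z')=\frac{B(z,z')}{P(z,z')}. \tag{C1}
$$

Expectations here refer to the equilibrium chain $(z_j)_{j\in\mathbb Z}$.

**The hereditary family.** Let $H$ consist of the square-integrable functions of $z_{\le1}$ with zero conditional mean given $z_{\le0}$. Then $\xi(z_0,z_1)\in H$. Martingale increments and time shifts identify $H^t$ isometrically with the functions of $z_{\le t}$ that have zero conditional mean given $z_{\le0}$. Let $V_t$ consist of those that depend only on $(z_{\le0},z_t)$.

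For $G\in V_t$, the block of entries $a+1,\dots,b$ corresponds to

$$
E[G|z_{\le b}]-E[G|z_{\le a}].
$$

By the Markov property this depends only on $(z_{\le a},z_b)$. After a shift it lies in $V_{b-a}$, so the family is hereditary.

Again by the Markov property, $\Pi_t\xi^{(t)}$ is the conditional expectation in Eq. (C1). Hence every weak-driving profile lies in $\mathcal C_m$. ∎

## APPENDIX D: REALIZATION OF WEAK-DRIVING PROFILES

Let $F\ne0$ have the form (7) with $H$ finite-dimensional. Put $V_t=0$ and $F_t=0$ for $t=0$ and $t>m$. Let $\hat F$ be the piecewise linear interpolation of $F$.

**Step 1: refinement of the grid.** Fix an integer $M$. Split a sequence in $H^n$ into $M$ subsequences according to the index modulo $M$. Let $V_n'$ consist of the sequences for which each subsequence lies in the space $V_t$ of its own length. This family is hereditary, and $V_n'=0$ for $n\ge\ell:=(m+1)M$. Counting the lengths of the subsequences gives

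$$
\|\Pi_n'\xi^{(n)}\|^2=M\hat F(n/M). \tag{D1}
$$

**Step 2: a walker with registers.** Take a finite connected $D$-regular graph with no cycle of length at most $2G$, where $G>\ell$. Such graphs exist for all $D\ge3$ and all $G$ [18].

Fix an orthonormal basis of each $V_n'$. Introduce a *register* $(\alpha,b)$ for each directed non-backtracking path $\alpha$ with $n\le\ell$ edges and each basis vector $b=(b_1,\dots,b_n)$ of $V_n'$. Registers take values in the circle $\mathbb R/q\mathbb Z$. A state consists of a vertex, occupied by a walker, and the values of all registers.

At rate $M$, the walker moves to a uniformly chosen neighbour. At each move, draw independent Gaussian vectors $g^\pm\sim\mathcal N(\pm\theta\xi,I)$ in $H$, and update every register $(\alpha,b)$ as follows.

- If the walker crosses the $j$-th edge of $\alpha$ in the direction of $\alpha$, add $\langle b_j,g^+\rangle$.
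- If it crosses that edge in the opposite direction, subtract $\langle b_j,g^-\rangle$.
- If the edge crossed is not in $\alpha$, resample the register uniformly and independently.

In the first two cases also add an independent $\mathcal N(0,\eta^2)$ noise.

Let $W_\theta(z,z')$ be the density of one move with respect to the uniform law. It is smooth, and strictly positive when the two vertices are adjacent. It depends on the registers only through their increments, so the uniform law is stationary for all $\theta$. Exchanging $g^+$ and $g^-$ shows that

$$
W_\theta(z',z)=W_{-\theta}(z,z'). \tag{D2}
$$

Time reversal thus changes the sign of $\theta$, and detailed balance holds at $\theta=0$.

**Step 3: the information in the end points.** Fix $t\in\{1,\dots,m\}$. Let $N$ be the number of moves in $[0,t]$, which is Poisson with mean $Mt$, and let $\gamma$ be the path of the walker. Put

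$$
X=(g_1^+,\dots,g_N^+),\qquad Y=(g_N^-,\dots,g_1^-),
$$

$$
S=\langle\xi^{(N)},X-Y\rangle,\qquad S_*=\langle\Pi_N'\xi^{(N)},X-Y\rangle .
$$

At $\theta=0$, $S$ is the derivative of the log-likelihood of all the random draws. The Fisher information of the end points is therefore [19]

$$
\mathcal I_t=\|E[S|z_0,z_t]\|_2^2 .
$$

Keep $M$ fixed, and let $D,G,q\to\infty$ and $\eta\to0$. The law of $(S,S_*)$ does not depend on these four parameters. Call $\gamma$ *good* if it is non-backtracking and $N\le G$. This event has probability tending to one.

Suppose $\gamma$ is good and $N\ge1$. A register escapes resampling only if $\gamma$ or its reverse is a block of its path $\alpha$. Up to sign and the added noise, its increment is then the inner product of a block of $b$ with $X$ or with $Y$. That block lies in $V_N'$. All other registers end at independent uniform values.

Given $\gamma$, the end points thus depend on $X$ and $Y$ only through $\Pi_N'X$ and $\Pi_N'Y$. Orthogonal Gaussian components are independent, so $E[S-S_*|z_0,z_t,\gamma]=0$ on good paths. This also holds when $N=0$. Consequently

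$$
\|E[S-S_*|z_0,z_t]\|_2\le\|(S-S_*)\mathbf 1_{\{\gamma\text{ not good}\}}\|_2\to0 . \tag{D3}
$$

Conversely, a good path is the unique shortest path between its ends, so it can be read from $(z_0,z_t)$. The increments of the registers attached to $\gamma$ and to its reverse give all coordinates of $\Pi_N'X$ and $\Pi_N'Y$, modulo $q$ and up to the added noise. Lifting them to $[-q/2,q/2)$ yields a function of $(z_0,z_t)$ whose difference from $S_*$ tends to zero in probability.

Since $S_*$ has a fixed square-integrable law, truncation turns this into an approximation in $L^2$. Hence $\|E[S_*|z_0,z_t]-S_*\|_2\to0$. Together with Eqs. (D1) and (D3),

$$
\mathcal I_t\to E[S_*^2]=2M\,E\big[\hat F(N/M)\big]. \tag{D4}
$$

**Step 4: finitely many states.** Fix all the parameters. Divide each circle into equal arcs, and average $W_\theta$ over pairs of the resulting cells. With moves at rate $M$, this defines a smooth family of chains that has uniform stationary law and satisfies Eq. (D2). Then $p_t-\tilde p_t=2\theta\,\partial_\theta p_t|_{\theta=0}+o(\theta)$, so its weak-driving profile is twice its Fisher information.

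As the arcs shrink, the averaged density and its $\theta$-derivative converge uniformly to those of $W_\theta$. In the model of Step 2, the law at time $t$ is a $\theta$-independent part on the diagonal plus a continuous, strictly positive density. This density and its derivative are likewise approximated uniformly.

The diagonal cells have vanishing volume, and the diagonal part only lowers their contribution to $\sum(\partial_\theta p_t)^2/p_t$. The Fisher information of the finite chains therefore tends to $\mathcal I_t$.

Finally, replace $\theta$ by $\theta/(2\sqrt M)$. By Eq. (D4), the vector with entries $E[\hat F(N/M)]$ is a limit of weak-driving profiles. As $M\to\infty$, $N/M\to t$ in probability, so this vector tends to $F$. This completes the proof of Theorem 3. ∎

## APPENDIX E: THE CONVERSE TO EQUATION (1)

Let $c$ be as in Corollary 3(a), and fix $T\le m$. Give a step of length $t$ the cost $c_t$. We first show that every walk from $0$ to $T$ inside $\{0,\dots,T\}$ costs at least $c_T$.

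Use induction on the number of steps, after deleting steps of length zero. The case $a+b=\tau$ of Eq. (1) is subadditivity. So two consecutive steps in the same direction can be merged without raising the cost.

If there is more than one step and no merging is possible, the directions alternate and there are at least three steps. Because the walk stays in $[0,T]$, the second step is no longer than the first, and the next-to-last is no longer than the last. Some shortest step, of length $r$, thus has two neighbours, of lengths $t,u\ge r$. Eq. (1) gives

$$
c_{t+u-r}\le c_t+c_u+c_r ,
$$

so these three steps can be replaced by one. This completes the induction.

Let $\psi(j)$ be the least cost of a walk from $0$ to $j$ inside $\{0,\dots,T\}$. Then

$$
\psi(T)-\psi(0)=c_T,\qquad|\psi(j+t)-\psi(j)|\le c_t .
$$

Take $H=\mathbb R^T$ with standard basis $e_j$, and $\xi=\sum_j(\psi(j)-\psi(j-1))e_j$. Let $V_t$ be spanned by the vectors $(e_{j+1},\dots,e_{j+t})$ with $0\le j\le T-t$. They are orthogonal, with squared norm $t$, and the family is hereditary. So $\mathcal C_m$ contains

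$$
F^T_t=\frac1t\sum_{j=0}^{T-t}\big(\psi(j+t)-\psi(j)\big)^2 ,
$$

where the sum is empty for $t>T$. The vector $F=\sum_{T=1}^mT\,F^T$ also lies in $\mathcal C_m$, and

$$
c_t^2\le F_t\le m^3c_t^2 .
$$

The quantity $1-h^2$ is multiplicative over independent copies. Take $\lfloor4/\theta^2\rfloor$ copies of a weakly driven chain, let $\theta\to0$, and use Eq. (6) and Theorem 3. This gives chains with $h_t^2\to1-e^{-F_t}$. Since $c_t\le1$, the limit lies between $c_t^2/2$ and $m^3c_t^2$. This proves (a).

In (b), the rule is necessary by Theorem 2. If it holds, the indicator $c$ of $\{1,\dots,m\}\setminus Z$ satisfies Eq. (1). The vector $F$ above then vanishes exactly on $Z$. Applying the last construction to $\lambda F$ and letting $\lambda\to\infty$ proves sufficiency. ∎

## References

[1] R. Kawai, J. M. R. Parrondo and C. Van den Broeck, Phys. Rev. Lett. **98**, 080602 (2007).

[2] É. Roldán and J. M. R. Parrondo, Phys. Rev. Lett. **105**, 150607 (2010).

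[3] A. Auconi, A. Giansanti and E. Klipp, *A fluctuation theorem for time-series of signal-response models with the backward transfer entropy*, arXiv:1803.05294 (2018).

[4] T. H. Tan et al., *Scale-dependent irreversibility in living matter*, arXiv:2107.05701 (2021).

[5] F. A. Cisneros, N. Fakhri and J. M. Horowitz, *Dissipative timescales from coarse-graining irreversibility*, arXiv:2305.16197 (2023).

[6] N. Merino Negrete, C. Maldonado and R. Salgado-García, *Sorting ECGs by lag irreversibility*, arXiv:2307.15998 (2023).

[7] L. Barnett and A. K. Seth, J. Neurosci. Methods **275**, 93 (2017).

[8] M. T. Bauer, U. Seifert and J. van der Meer, *Stroboscopic measurements in Markov networks: Exact generator reconstruction vs. thermodynamic inference*, arXiv:2412.15642 (2024).

[9] Y. Cheng, R. Bao and Z. Hou, *Hierarchical reconstruction of time-arrow from multi-time correlations*, arXiv:2604.25749 (2026).

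[10] M. Aznagulov, *The spectral cost of detecting nonequilibrium at finite temporal resolution*, arXiv:2609.37205 (2026).

[11] T. Kailath, IEEE Trans. Commun. Technol. **15**, 52 (1967).

[12] S. Goldwasser and S. Micali, J. Comput. Syst. Sci. **28**, 270 (1984).

[13] O. M. Shalit and B. Solel, Doc. Math. **14**, 801 (2009).

[14] Th. Skolem, Math. Scand. **5**, 57 (1957).

[15] E. H. Feng and G. E. Crooks, Phys. Rev. Lett. **101**, 090602 (2008).

[16] N. J. Fine and H. S. Wilf, Proc. Amer. Math. Soc. **16**, 109 (1965).

[17] P. Reimann, Phys. Rep. **361**, 57 (2002).

[18] P. Erdős and H. Sachs, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12**, 251 (1963).

[19] T. A. Louis, J. R. Stat. Soc. B **44**, 226 (1982).
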